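# Predictive Coding Graphs are Exponentially More Expressive than Feedforward Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding graphs (PCGs) contain feedforward neural networks (FNNs), but it has been unclear what their other connections add. We prove that one such connection can save exponentially many nodes. A ReLU predictive coding network with two hidden layers and a single self-connection, run with ordinary gradient inference at any small step size, reproduces $T$ steps of any $n$-unit recurrent network with $O(n+\log T)$ nodes. It therefore computes any Boolean function of $d$ bits with $O(d)$ nodes, whereas FNNs of any depth need $2^{\Omega(d)}$. If the weights are matched to the step size, one finite graph is a universal approximator. A backward connection or a lateral pair works equally well, and inference always descends to a global minimum of the energy. The results concern network size in exact arithmetic.

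## 1 Introduction

Predictive coding networks (PCNs) compute by minimizing a sum of squared prediction errors [1]. PCGs extend this principle to arbitrary topologies [2]. Van Zwol [3] proved that a PCG with a hierarchical weight matrix is equivalent to an FNN during testing. He then asked whether the rest of the matrix, its backward, lateral and self-connections, brings any benefit, and whether longer inference could be repaid in other ways.

The closest answer so far is that a contractive loop has a unique energy minimum, which is the fixed point of a deep equilibrium model [4]. Equilibrium models have been separated from FNNs of limited depth [5], and their expressivity has been studied without a bound on size [6]. Much more is known for recurrent neural networks (RNNs), where a ReLU block of fixed size, iterated long enough, approximates any continuous function [7, 8, 9]. Those results use the freedom to choose the update map. A PCG must instead descend an energy, so each of its connections acts in both directions.

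For Hopfield energies, symmetric networks can simulate *binary* recurrent networks [10], and analog ones are Turing universal when given an *external* clock [11]. Likewise, online gradient descent can encode long computations when a sequence of examples drives it [12]. A PCG has no external drive during testing.

We answer the question of [3] in two steps. The first is to show that inference in a shallow PCN can generate its own clock and run an arbitrary real-valued RNN. This computation is transient, and a hierarchical network forgets it on the way to its unique minimum. The second step is to show that one loop suffices to retain the result. Together these give an unconditional exponential separation from FNNs of every depth. We also prove that the gain depends on the dynamics: a PCG whose output is determined by the minimum of its energy needs exponentially many nodes, whatever its topology.

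Several ingredients come from earlier work. A clock that drives weakly coupled units appears in [10], and separation of scales is used to emulate FNNs in [13]. We also use tent maps [14], Cantor encodings [15], doubled states for asymmetric weights [16], and tuned feedback as an analog memory [17].

## 2 Results

We write $z^+=\max(z,0)$, applied coordinatewise. Inputs range over a set $X\subseteq[0,1]^d$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute throughout this section.

### 2.1 PCGs with one loop simulate RNNs

**Definition 1.** A PCG has nodes $a_1,\dots,a_N$, predictions $\mu_\alpha=z_\alpha^+$ with $z_\alpha=w_{\alpha0}+\sum_\beta w_{\alpha\beta}a_\beta$, errors $\epsilon_\alpha=a_\alpha-\mu_\alpha$, and energy $E=\frac12\sum_\alpha\epsilon_\alpha^2$. The first $d$ nodes are clamped to $x$. The others are *free*, and $a_N$ is the output. Free nodes start at zero and are updated simultaneously by the *activity rule*

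$$
a_\alpha\leftarrow a_\alpha-\gamma\Big(\epsilon_\alpha-\sum_\beta w_{\beta\alpha}s_\beta\epsilon_\beta\Big).\tag{1}
$$

Here $s_\beta=1$ if $z_\beta>0$, $s_\beta=0$ if $z_\beta<0$, and $s_\beta\in[0,1]$ is arbitrary if $z_\beta=0$. The PCG *settles to* $y$ if $E$ never increases, the state converges, the errors of all free nodes tend to zero, and $a_N\to y$.

Rule (1) is gradient descent on $E$. Our input nodes have no incoming connections, so a settled state is a global minimizer, as the activity rule of [3] requires.

**Definition 2.** A *one-loop network* has an input layer, two hidden layers and one output node. It has forward connections between consecutive layers and forward skip connections from the input to the second hidden layer. In addition it has exactly one of the following, with weight 1:

- a self-connection;
- a backward connection;
- a backward skip connection;
- a reciprocal pair of lateral connections.

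Without this addition the network is an FNN during testing. Indeed, if (1) converges on an acyclic graph, the errors of the free nodes vanish by backwards induction, as in [3].

**Definition 3.** An RNN with $n$ units consists of a matrix $V\in\mathbb R^{n\times n}$ and an affine map $h_0$ that is nonnegative on $X$. Its states are $h_{k+1}(x)=(Vh_k(x))^+$, and its output $o_k(x)$ is the last coordinate of $h_k(x)$.

Biases and persistent inputs are supplied by units that keep their value. Iteration of a multilayer block is also covered, by arranging its layers in a cycle.

**Theorem 1.** *Let $X$ be compact, let $T\ge1$ and $\delta>0$, and take an RNN with $n$ units and $o_T(X)\subseteq[0,1]$. Fix any of the four kinds of loop.*

*(a) There is a one-loop network with $O(n+\log T)$ free nodes that, for every sufficiently small $\gamma$, settles to within $\delta$ of $o_T(x)$ for all $x\in X$.*

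*(b) For every sufficiently small $\gamma$, there is a one-loop network with $O(n)$ free nodes that does the same at this step size.*

The proof is in Appendices A.1–A.3, and we give the intuition here. When the weights into the second hidden layer are large, that layer barely moves at first. Its errors then impose a convex energy on the first hidden layer, and we can design this energy.

For (a), two registers write to each other in turn. Each new state is much smaller than the previous one, so the reaction on the writer is negligible. A cascade of $O(\log T)$ nodes folds elapsed time into $T$ ticks, which decide whose turn it is. For (b), one node overshoots its resting value at each step, and its alternating sign is the clock. In both cases the result is pushed into the loop, which has a ray of zero-error states and so retains it.

### 2.2 One loop saves exponentially many nodes

Lipschitz constants refer to the $\ell^1$ norm on the cube.

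**Theorem 2.** *Fix any of the four kinds of loop.*

*(a) Every $g:\{0,1\}^d\to\{0,1\}$ is computed to within $1/3$ by a one-loop network with $O(d)$ nodes, at all sufficiently small step sizes.*

*(b) For $\delta\le1/4$, every 1-Lipschitz $g:[0,1]^d\to[0,1]$ is computed to within $\delta$ by a one-loop network with $O(d\log(d/\delta))$ nodes, at all sufficiently small step sizes.*

*(c) For each $d$ there is one graph with $O(d)$ nodes, of the form in Definition 2, with the following property. For every continuous $g:[0,1]^d\to[0,1]$, every $\delta>0$ and every sufficiently small $\gamma$, some choice of weights makes it settle to within $\delta$ of $g(x)$ for all $x$.*

For the converse, call a PCG *determined* if, for each $x\in X$, all global minimizers of $E$ have the same output. We regard that output as the value it computes. FNNs of any depth, with any skip connections, are determined PCGs. So are PCGs with a unique minimum, the regime studied in [4].

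**Theorem 3.** *Suppose that determined PCGs with at most $N$ nodes, of arbitrary topologies and with arbitrary real weights, realize every labeling of some $M$ inputs by thresholding their output at $1/2$. Then $M=O(N^3)$. Consequently, in the worst case they need $\Omega(2^{d/3})$ nodes for the task in Theorem 2(a), and $\Omega((4\delta)^{-d/3})$ nodes for the task in Theorem 2(b).*

The proofs are in Appendices A.4 and A.5. The resulting node counts are:

| Model | Boolean functions | 1-Lipschitz functions |
|---|---|---|
| FNNs and other determined PCGs | $\Omega(2^{d/3})$ | $\Omega((4\delta)^{-d/3})$ |
| One loop, all small step sizes | $O(d)$ | $O(d\log(d/\delta))$ |
| One loop, matched step size | $O(d)$ | $O(d)$ |

There is also an explicit separating function. Iterate the tent map $x\mapsto2x-4(x-\frac12)^+$ exactly $T$ times. Theorem 1(a) approximates the result to within $1/3$ with $O(1+\log T)$ nodes. Any continuous approximation of this accuracy crosses $1/2$ at least $2^T$ times. An FNN with $N$ nodes has at most $2^N$ affine pieces on a line, so it needs $N\ge T$.

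### 2.3 More self-connections make the simulation exact

**Theorem 4.** *Take an RNN with $n$ units whose states are bounded uniformly in $k$ and $x\in X$. Suppose that for each $x$ at most one $o_k(x)$ is nonzero. For every $\gamma\in(0,1/4]$ and $\rho\in(0,1)$, some PCG with $O(n)$ free nodes settles exactly to $\sum_k\rho^{2k}o_k(x)$ for all $x\in X$. Its only non-feedforward connections are self-connections.*

The proof is in Appendix A.6. No time limit is imposed on the RNN, so the Turing universality of RNNs [15] passes to a single finite PCG. We also show there that every language in PSPACE is decided by PCGs of polynomial size, with weights of polynomial bit length and output either $0$ or at least $1/2$. FNNs with these resources cannot do so unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.

## 3 Discussion

Each kind of non-feedforward connection named in [3] can reduce network size exponentially, and one loop is enough. The argmin description of a PCG and its gradient dynamics, which agree for hierarchical networks, then have very different power. The dynamics select one of many global minima, and Theorem 3 shows that this selection is essential.

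The saving is paid for in precision and time. There are $2^{2^d}$ Boolean functions, so most require about $2^d$ bits in any encoding. Moreover, $t$ inference steps take $O(N^2t)$ arithmetic operations and comparisons. For a fixed convention at the ReLU kink, this bounds the VC dimension by $O(N^4t)$ [18], so exponential time is unavoidable in Theorem 2(a). The FNNs in Theorem 3 are also allowed unlimited precision, which therefore does not explain the separation by itself. With short weights, Theorem 4 still gives a conditional separation.

Our proofs use ReLU activations and zero initialization, and we make no claim that training finds these weights. We leave open whether the term $\log T$ in Theorem 1(a) is necessary.

## A Proofs

A *hinge energy* is a function

$$
F(u;x)=\tfrac12\sum_{j=1}^J\big(\ell_j(u,x)^+\big)^2
$$

with affine $\ell_j$. Its *size* is $J+\dim u$. It is convex and has a globally Lipschitz gradient. Since $\ell^2=(\ell^+)^2+((-\ell)^+)^2$, a positive semidefinite quadratic form in $k$ variables is a hinge energy with at most $2k$ terms. Norms are Euclidean unless indicated.

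### A.1 One loop retains a transient

**Definition 4.** Let $X$ be compact, $g:X\to[0,1]$, $\delta\in(0,1/4]$ and $H\subseteq(0,1]$. Let $F$ be a hinge energy whose gradient in $u$ is $L$-Lipschitz, with $L\ge1$ and $L\sup H<2$. Let $r$ be affine, and for $\eta\in H$ put

$$
\bar u_0=0,\qquad \bar u_{t+1}=\bar u_t-\eta\nabla F(\bar u_t;x),\qquad r_t=r(\bar u_t,x).
$$

The pair $(F,r)$ *displays* $g$ if there is $S\ge1$ such that, for all $\eta\in H$ and $x\in X$:

- **(D1)** $r_t\le g(x)+\delta$ for all $t$;
- **(D2)** the number $k$ of times $t<S/\eta$ with $r_t\ge g(x)-\delta$ is positive and satisfies $(1-\eta)^k\le\delta$.

By translating $u$, we may use any starting point that is affine in $x$.

**Lemma 1.** *Suppose that $(F,r)$ displays $g$. For each kind of loop and every sufficiently large $K$, there is a one-loop network with at most $\operatorname{size}(F)+6$ free nodes that settles to a value in $[g(x),g(x)+6\delta]$, for all $x\in X$ and all $\gamma=\eta/K^2$ with $\eta\in H$.*

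*Proof.* **The network.** Place *memory nodes* $y_1,y_2,y_3$ in the first hidden, second hidden and output layer. The prediction of $y_i$ is $y_{\pi(i)}^+$, where $\pi(2)=1$ and $\pi(3)=2$. Set $\pi(1)=1$, $2$ or $3$ for a self-, backward or backward skip connection. For a lateral pair, add $y_4$ to the first hidden layer and set $\pi(1)=4$, $\pi(4)=1$. Let $m\in\{3,4\}$ be the number of memory nodes.

At nonnegative values, the errors of these nodes contribute the update

$$
y_i\leftarrow y_i+\gamma(y_{\pi(i)}-y_i)+\gamma\sum_{j:\pi(j)=i}s_j(y_j-y_i).\tag{2}
$$

For $\gamma\le1/4$ this is a convex combination with weight at least $1-3\gamma$ on $y_i$. When all $y_i$ are positive, its matrix is symmetric, stochastic and irreducible, with positive diagonal. Iterating it then takes every $y_i$ to their mean.

Put $\sigma=\delta/S$. Add to the first hidden layer a vector of nodes $U$ with prediction $0$, and a timer $\Theta$ with prediction $\sigma K^3$. Write $u=U/K$, $\theta=\Theta/K$ and

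$$
\ell_0=m\big(r(u,x)+4\delta-\theta\big)-y_1 .
$$

Add to the second hidden layer a node $C_0$ with prediction $K\ell_0^+$, and nodes $C_j$ with predictions $K^2\ell_j(u,x)^+$ for $1\le j\le J$. These nodes have no outgoing connections, so they stay nonnegative.

**Step 1: descent.** Consider a state with nonnegative memory nodes, and let $\Delta$ be the step taken by (1). For each memory node and each $C_j$, expand

$$
\tfrac12(a-z^+)^2=\tfrac12a^2+\tfrac12(z^+)^2-az^+ .
$$

Since $a\ge0$ and $z\mapsto z^+$ is convex and 1-Lipschitz,

$$
-(a+\Delta a)(z+\Delta z)^+\le-az^+-as\,\Delta z-z^+\Delta a+|\Delta a||\Delta z| .
$$

The linear terms here are those used by (1). The remainders sum to $O(K)|\Delta|^2$, because weights between free nodes are $O(K)$.

The rest of $E$ has a Lipschitz gradient. Its large terms are $K^4F(U/K;x)$ and $\frac12K^2(\ell_0^+)^2$. The first has Hessian at most $K^2L$ on the coordinates $U$. In the second, the gradient of $\ell_0$ is $-1$ in the coordinate $y_1$ and $O(1/K)$ elsewhere. The Lipschitz constant is therefore at most $K^2L+O(K)$. Since $\gamma K^2=\eta$, for large $K$ we obtain

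$$
E(t+1)\le E(t)-\frac{c_*}{\gamma}|\Delta|^2,\qquad c_*=\frac{2-L\sup H}{4}.\tag{3}
$$

The same argument applies to the subnetwork $(U,C_1,\dots,C_J)$ on its own.

**Step 2: the transient.** Define

$$
A=1+\max_xF(0;x),\qquad A'=|\nabla_ur|\sqrt{A\max(8,1/c_*)},\qquad S_1=\frac{4+A'^2/\sigma}{\sigma},
$$

and let $t_1=\lceil S_1/\eta\rceil$. The three constants do not depend on $K$, $\eta$ or $x$. Note that $S_1\ge16S$ and $\gamma t_1=O(K^{-2})$.

Put $c_0=C_0/K$ and $c_j=C_j/K^2$ for $j\ge1$. With $s_j$ now denoting the slope at $C_j$, rule (1) gives

$$
\begin{aligned}
\Delta c_j&=\gamma(\ell_j^+-c_j)\qquad(0\le j\le J),\\
\Delta u&=-\eta\nabla F(u;x)+\eta\sum_{j\ge1}c_js_j\nabla_u\ell_j-\gamma u-\gamma ms_0(\ell_0^+-c_0)\nabla_ur,\\
\Delta\theta&=\eta\sigma-\gamma\theta+\gamma ms_0(\ell_0^+-c_0).
\end{aligned}
$$

The node $y_1$ receives $\eta(\ell_0^+-s_0c_0)$ in addition to (2).

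The memory nodes stay nonnegative up to $t_1$. To see this, let $I_t=\sum_{t'<t}\eta\ell_0^+(t')$, and suppose that they are nonnegative before time $t$. At those times they are at most $I_t$, and $c_0\le I_t/K^2$. Hence $y_1(t)\ge(1-4\gamma t)I_t\ge0$, and the others are nonnegative by (2).

Compare $(u,\theta,y_1)$ with $(\bar u_t,\sigma\eta t,\bar y_t)$, where

$$
\bar y_0=0,\qquad \bar y_{t+1}=\bar y_t+\eta\big(m(r_t+4\delta-\sigma\eta t)-\bar y_t\big)^+ .
$$

This reference sequence is bounded for $t\le t_1$, uniformly in $\eta$ and $x$. While the true sequence stays within distance 1 of it, all $c_j$ and all $y_i$ with $i\ne1$ are $O(\gamma t_1)=O(K^{-2})$. The two recursions then differ by $O(\gamma)$ per step, and the reference update is $(1+O(\eta))$-Lipschitz. By the discrete Gronwall inequality, for large $K$ the sequences differ by $O(K^{-2})$ for all $t\le t_1$, uniformly in $\eta$ and $x$.

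The sequence $\bar y_t$ is nondecreasing, and (D1) gives $\bar y_t\le m(g+5\delta)$. At each time counted in (D2), we have $\sigma\eta t\le\delta$, so the gap $(m(g+2\delta)-\bar y_t)^+$ is multiplied by at most $1-\eta$. Thus, for $t\ge S/\eta$,

$$
g+\delta/2\le(1-\delta)(g+2\delta)\le\bar y_t/m\le g+5\delta .
$$

In particular, $y_1>0$ from time $\lceil S/\eta\rceil$ to $t_1$. By (2), positivity reaches the other memory nodes within two steps and persists. For large $K$, all memory nodes are therefore positive at $t_1$, and their mean lies in $[g,g+6\delta]$.

**Step 3: the result is never overwritten.** At time $t_1$, for large $K$,

$$
r+4\delta-\theta\le3-\sigma S_1=-1-A'^2/\sigma .\tag{4}
$$

So $\ell_0<0$ at $t_1$. We show by induction that this persists. While it holds, $s_0=0$, and four parts evolve independently: the memory nodes, $\Theta$, $C_0$, and $(U,C_1,\dots,C_J)$.

The last part has energy at most $K^4A$ at $t_1$, by Step 2 and $F(\bar u_{t_1};x)\le F(0;x)$. Put $\tau=\eta(t-t_1)$ and $\tau_*=\min(\tau,K^2)$. Inequality (3) and Cauchy–Schwarz give

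$$
|u(t)-u(t_1)|^2\le A\tau/c_* .
$$

The energy of this part is at least $\frac12|U|^2$, which also gives $|u(t)-u(t_1)|^2\le8AK^2$. Hence $r$ has increased by at most $A'\sqrt{\tau_*}$. Meanwhile,

$$
\theta(t)-\theta(t_1)=\big(\sigma K^2-\theta(t_1)\big)\big(1-(1-\gamma)^{t-t_1}\big)\ge\sigma\tau_*/4 .
$$

Since $A'\sqrt{\tau_*}-\sigma\tau_*/4\le A'^2/\sigma$, inequality (4) and $y_1>0$ give $\ell_0(t)<0$. This closes the induction.

The memory nodes now converge to their mean, $C_0\to0$, and $\Theta\to\sigma K^3$. In the remaining part the steps tend to zero, by (3). So the errors of the $C_j$ tend to zero, and then (1) gives $U\to0$. The whole state converges and all free errors vanish. Finally, (3) applies at every time, so $E$ never increases. ∎

### A.2 A clock for all small step sizes

**Lemma 2.** *In the setting of Theorem 1, with $\delta\le1/4$, some pair $(F,r)$ of size $O(n+\log T)$ displays $o_T$ with $H=(0,\eta_0]$, for some $\eta_0>0$.*

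*Proof.* We work first with gradient flow. We use twice that, for fixed $\psi$, the map

$$
q\mapsto q-(2\psi-q)^+\tag{5}
$$

is 1-strongly monotone and vanishes at $q=\psi^+$.

**Step 1: two registers.** For small $\lambda>0$, define

$$
D(p,q)=\tfrac12|q|^2+\tfrac12\big|(2\lambda Vp-q)^+\big|^2 .
$$

Start with registers $p^0=h_0(x)$ and $p^1=0$. Phase $k$ is the time interval $[k/\lambda,(k+1)/\lambda]$, for $0\le k\le T$. During it, let both registers follow the gradient flow of $D(p^i,p^{1-i})$, where $i=k\bmod2$. We claim that

$$
\lambda^{-k}p^{\,k\bmod2}\longrightarrow h_k(x)\qquad(\lambda\to0),\tag{6}
$$

uniformly over phase $k$ and over $x$.

Put $p=\lambda^{-k}p^i$ and $q=\lambda^{-k}p^{1-i}$, and measure time $\tau$ from the start of the phase. The induction hypothesis is that $p(0)\to h_k$ and $\lambda q(0)\to h_{k-1}\ge0$, with $h_{-1}=0$. By homogeneity,

$$
\dot p=-2\lambda V^\top(2\lambda Vp-q)^+,\qquad\dot q=-q+(2\lambda Vp-q)^+ .
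$$

The second equation gives $q(\tau)\ge e^{-\tau}q(0)$ coordinatewise. Integrating the first over the phase then gives

$$
\sup|p-p(0)|\le4\lambda\|V\|^2\sup|p|+2\|V\|\,\big|(-\lambda q(0))^+\big| .
$$

Hence $p$ is bounded and tends uniformly to $h_k$. By strong monotonicity of (5), with $\psi=\lambda Vh_k$,

$$
|q(1/\lambda)-\lambda h_{k+1}|\le e^{-1/\lambda}|q(0)-\lambda h_{k+1}|+2\lambda\|V\|\sup|p-h_k|=o(\lambda).
$$

This is the induction hypothesis for the next phase, so (6) follows.

Fix $\lambda$ so small that $e^{3-1/\lambda}\le\delta$ and that

$$
\tilde o=\lambda^{-T}(p^{\,T\bmod2})_n
$$

is within $\delta/4$ of $o_T$ throughout phase $T$. Put $S=(T+1)/\lambda$.

**Step 2: composing flows.** Call a vector signal $\xi(\tau,x)$ on $[0,S]\times X$ *realizable with size $k$* if it is a uniform limit of signals $R(u(\tau),x)$. Here $R$ is affine and $u$ is the gradient flow, from zero, of a hinge energy of size at most $k$. Both $R$ and the energy may vary along the sequence. This class is closed under affine maps and uniform limits, and has three further properties.

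(i) *Time is realizable with size 2.* The energy $\frac12((\kappa^{-1}-\kappa u)^+)^2$ gives $\dot u=1-\kappa^2u$. Let $\kappa\to0$.

(ii) *Let $\xi$ be realizable, let $G(v;\xi)$ be a hinge energy, and let $\dot v=-\nabla_vG(v;\xi(\tau,x))$ with $v(0)=v_0(x)$ affine. Then $(\xi,v)$ is realizable, and the sizes add.* Take an approximation $(F,R)$ of $\xi$ and use the energy

$$
F(u;x)+\kappa^2G\big(v_0(x)+v'/\kappa;\,R(u,x)\big).
$$

In terms of $v=v_0+v'/\kappa$, its flow is

$$
\dot v=-\nabla_vG,\qquad\dot u=-\nabla F-\kappa^2(\partial_uR)^\top\nabla_\xi G .
$$

Let $\kappa\to0$, and then improve the approximation of $\xi$. Gronwall's inequality gives uniform convergence in both limits.

(iii) *Let $\psi(\tau)$ be a scalar affine function of a realizable signal, Lipschitz in $\tau$ and independent of $x$. Then $\psi^+$ can be appended at a cost of 4 in size.* Apply (ii) to $G=\frac B2\big(v^2+((2\psi-v)^+)^2\big)$ with $v(0)=\psi(0)^+$. Strong monotonicity of (5) gives $|v-\psi^+|\le\operatorname{Lip}(\psi)/B$. Let $B\to\infty$.

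**Step 3: the clock.** Let $j=\lceil\log_2(T+2)\rceil$. Applying the tent map $j$ times to $2^{-j}(\lambda\tau+\frac12)$ gives

$$
\chi(\tau)=\operatorname{dist}\big(\lambda\tau+\tfrac12,\,2\mathbb Z\big).
$$

This exceeds $1/2$ inside even phases and is below $1/2$ inside odd phases. Set

$$
\xi_1=\big(B(\chi-\tfrac12)\big)^+-\big(B(\chi-\tfrac12)-1\big)^+,\qquad\xi_0=1-\xi_1,\qquad\xi_2=(T/\lambda+1-\tau)^+ .
$$

By (i) and (iii), these signals are jointly realizable with size $O(j)$, for every $B$.

In $D(p^i,p^{1-i})$, written as a hinge energy, replace each linear form $\ell$ by $\ell-M\xi_i$. Let $G$ be the sum of the two resulting energies. For $\xi_0,\xi_1\ge0$, it is convex with a minimum at the origin. Its flow therefore stays in the ball of radius $\max_x|h_0(x)|$. Choose $M$ to bound every $|\ell|$ on that ball. Then $\xi_i=1$ switches the $i$-th energy off, and $\xi_i=0$ leaves it unchanged.

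On the ball, the vector field of $G$ is bounded independently of $B$. It agrees with that of Step 1 outside a set of times whose measure tends to zero as $B\to\infty$. By Gronwall's inequality and (ii), the registers of Step 1, together with $\xi_2$, are realizable with size $O(n+\log T)$.

**Step 4: the readout.** Let $B_1$ bound $|\tilde o|$ on $[0,S]\times X$. Choose a hinge energy $F^\circ$ and an affine $r^\circ$ that approximate $\tilde o-B_1\xi_2$ to within $\delta/4$. Along the flow,

$$
r^\circ\le o_T+\delta/2\ \text{ on }[0,S],\qquad r^\circ\ge o_T-\delta/2\ \text{ on }[T/\lambda+1,S].
$$

We must also control later times. The energy $F^\circ$ attains its minimum, since minimizing it amounts to projecting onto a polyhedral cone. Let $I$ be the set of its positive forms at a minimizer. Every solution of the linear system

$$
\ell_j\ge0\ (j\in I),\qquad\ell_j\le0\ (j\notin I),\qquad\sum_{j\in I}\ell_j\nabla_u\ell_j=0
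$$

is then a minimizer. By Hoffman's bound [19], a feasible system $Au\le c$ has a solution of norm at most $C(A)|c|$. There are finitely many sets $I$, so minimizers can be chosen bounded uniformly in $x$. Small gradient steps on a smooth convex function do not increase the distance to a minimizer. Thus $|r^\circ_t|\le B_2$ for some $B_2$, for all $t$, all $x$ and all small $\eta$.

Add two new variables with the separate energy

$$
\tfrac12\big((1-\vartheta)^+\big)^2+\tfrac12\big((\vartheta-1+e^{1-S}-\varphi)^+\big)^2 .
$$

The variable $\varphi$ is nondecreasing under both gradient flow and gradient descent. Under the flow it is zero up to time $S-1$ and positive at $S$. Let $F$ be the total energy and put $r=r^\circ-2B_2\varphi/\varphi(S)$.

As $\eta\to0$, gradient descent converges to the flow uniformly on $[0,S]\times X$. For small $\eta$ this gives (D1) when $\eta t\le S$. At later times $\varphi_t\ge\varphi(S)/2$, so $r_t\le0$. It also gives $r_t\ge o_T-\delta$ when $\eta t\in[T/\lambda+1,S-1]$. The number $k$ of these times satisfies $(1-\eta)^k\le e^{3-1/\lambda}\le\delta$, which is (D2). ∎

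### A.3 A clock of one node

**Lemma 3.** *Take an RNN with $n$ units and uniformly bounded states. Let $\nu\ge\max(1,\|V\|)$ and $\rho\in(0,1)$. There are a function $F(u)$, a linear form $\ell$ with $|\nabla\ell|\le\frac12$, and an affine starting point $u_0(x)$, nonnegative on $X$, such that:*

1. *$F-\frac5{16}|u|^2$ is a hinge energy of size $O(n)$ whose forms are linear;*
2. *the iterates $u_{t+1}=u_t-\nabla F(u_t)$ satisfy $|u_t|=O(\rho^t)$, $\ell(u_{2k})=0$ and $\ell(u_{2k+1})=\rho^{2k}o_k(x)$;*
3. *if $64\nu\rho^2\le1$, then $\nabla F$ is $\frac{13}8$-Lipschitz.*

*Proof.* Put $b=64\nu\rho^2$ and $u=(v,\zeta)$, with $v=(p,q)\in\mathbb R^{2n}$. Define

$$
Q(v)=-\frac{|p|^2}{16}+\frac{(bp+q)^\top V(p-bq)}{8\nu(1+b^2)} .
$$

Each term has Hessian of norm at most $1/8$. So $P_+=|v|^2/8$ and $P_-=|v|^2/8-Q$ are positive semidefinite, with Hessians at most $1/4$ and $1/2$. Write $P_\pm=\sum_{j=1}^J(f_j^\pm)^2$ with linear forms $f_j^\pm$, where $J=2n$ suffices. Choose $\omega>0$ with $J\omega^2\le1/8$, and put

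$$
\Gamma=\tfrac12\sum_\pm\sum_j\Big[\big((f_j^\pm\pm\omega\zeta)^+\big)^2+\big((-f_j^\pm\pm\omega\zeta)^+\big)^2\Big].
$$

In the region $\omega|\zeta|>|v|$, this equals $P_{\operatorname{sign}\zeta}(v)+J\omega^2\zeta^2$. Set

$$
F=\tfrac38|v|^2-\tfrac1{16}|p^+|^2+\tfrac{b^2}{16}|q^+|^2+\Big(\tfrac{1+\rho}2-J\omega^2\Big)\zeta^2+\Gamma .
$$

Property 1 follows from $-|p^+|^2=-|p|^2+|(-p)^+|^2$.

For property 3, bound the Hessian of $\Gamma$ by counting all its terms as active. The cross terms between $v$ and $\zeta$ then cancel. Wherever it exists, the Hessian of $F$ is thus bounded by a block diagonal matrix with entries $\frac34+\frac{b^2}8+\frac14+\frac12$ on $v$ and $1+\rho+2J\omega^2$ on $\zeta$. If $b\le1$, then $\rho\le1/8$ and both are at most $13/8$.

In the region $\omega|\zeta|>|v|$, one gradient step is

$$
\zeta\mapsto-\rho\zeta,\qquad v\mapsto\tfrac18\big(p^+,-b^2q^+\big)+\mathbf 1_{\zeta<0}\nabla Q(v).
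$$

For $\zeta>0$, this sends $(b\psi,\psi)$ to $\frac b8(\psi^+,-b\psi^+)$. For $\zeta<0$ and $h\ge0$, it sends $(h,-bh)$ to $\frac1{8\nu}(bVh,Vh)$. In the second case the terms containing $V^\top$ vanish because $bp+q=0$.

Start at $v_0=\kappa(bh_0,h_0)$ and $\zeta_0=Z$, with $\kappa,Z>0$. Put $\psi_0=h_0$ and $\psi_{k+1}=Vh_k$. As long as the iterates stay in the region,

$$
\zeta_t=(-\rho)^tZ,\qquad v_{2k}=\kappa\rho^{2k}(b\psi_k,\psi_k),\qquad v_{2k+1}=\tfrac{\kappa b}8\rho^{2k}(h_k,-bh_k).
$$

The RNN is bounded, so for all sufficiently large $Z$ they stay there forever. Property 2 follows with

$$
\ell=\frac{(p-bq)_n}{2(1+b)},\qquad\kappa=\frac{16(1+b)}{b(1+b^2)} .\qquad∎
$$

*Proof of Theorem 1.* We may assume $\delta\le1$, and we apply the lemmas with accuracy $\delta/6$. Part (a) follows from Lemmas 2 and 1.

For (b), we first make the RNN report only once. Replace $V$ by $V/\nu_0$, where $\nu_0=\max(1,\|V\|)$. This divides $o_T$ by $\nu_0^T$ and bounds all states by some $B$. Add a constant unit and three units

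$$
e_{k+1}=(e_k-1)^+,\qquad e'_{k+1}=(1-e_k)^+,\qquad o'_{k+1}=(o_k-Be_k-Be'_k)^+,
$$

with $e_0=T$ and $e'_0=o'_0=0$. Both $e_k$ and $e'_k$ vanish at $k=T$, and otherwise their sum is at least 1. So the new output is zero except at time $T+1$, when it is a fixed positive multiple of the original $o_T$.

Apply Lemma 3 to this RNN, with $\rho$ small enough for property 3. A suitable multiple $r$ of $\ell$ equals $o_T$ at step $2T+3$ and zero at all other steps. Hence $(F,r)$ displays $o_T$ with $H=\{1\}$. Lemma 1 with $K=\gamma^{-1/2}$ completes the proof. ∎

### A.4 One loop saves exponentially many nodes

*Proof of Theorem 2.* Small approximating RNNs are known [7, 9]. We give a short construction that covers all three parts.

Let $g:X\to[0,1]$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$. Let $x^1,\dots,x^M\in X$ form a $\delta/(8\Lambda)$-net in $\ell^1$. Then

$$
\max_j\big(g(x^j)-\Lambda\|x-x^j\|_1\big)^+\tag{7}
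$$

is within $\delta/4$ of $g(x)$. Changing each coordinate of $(g(x^j),x^j)$ by at most $2^{-P}$ adds an error of at most $\delta/4$, where $P=\lceil\log_2(4(1+\Lambda d)/\delta)\rceil$.

Store two finite bit strings as numbers $q_1,q_2$ of the form $\sum_{k\ge0}2\beta^{(k)}3^{-k-1}$. Start with $v_0=\dots=v_d=o=0$. At each step, read the leading bits

$$
\beta_i=(3q_i-1)^+-(3q_i-2)^+
$$

and update simultaneously

$$
\begin{aligned}
q_i&\leftarrow3q_i-2\beta_i,\\
(v_0,\dots,v_d)&\leftarrow\big(\tfrac12(v_d+\beta_1),v_0,\dots,v_{d-1}\big),\\
o&\leftarrow o+\Big(v_0-\Lambda\sum_{i=1}^d|x_i-v_i|-(1-\beta_2)-o\Big)^+ .
\end{aligned}
$$

All variables stay in $[0,1]$. In $d+1$ steps, each $v_i$ is replaced by its average with a bit of our choice. In $P(d+1)$ steps, the first string can therefore bring $v$ to within $2^{-P}$ of any prescribed point, coordinatewise. We visit the points $(g(x^j),x^j)$ in turn, and let the second string have a 1 exactly when a point has been loaded. The final value of $o$ is then (7) with perturbed data, which is within $\delta/2$ of $g$.

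One update uses three ReLU layers of width $O(d)$. We thus have an RNN with $n=O(d)$ and $T=O(MPd)$, to which we apply Theorem 1 with accuracy $\delta/2$.

For (a), every Boolean function is 1-Lipschitz and $M=2^d$, so $\log T=O(d)$. For (b), a grid gives $M\le(O(d/\delta))^d$, so $\log T=O(d\log(d/\delta))$. For (c), first approximate $g$ by a Lipschitz function with values in $[0,1]$, and use Theorem 1(b). The number of nodes is then bounded in terms of $d$ alone. Padding the layers and allowing zero weights places all these networks on one graph. ∎

### A.5 Determined PCGs need exponentially many nodes

*Proof of Theorem 3.* After padding with isolated nodes, every PCG in question is described by $k=N^2+N$ real parameters. Fix $x$. Cover the state space by at most $4^N$ closed polyhedra, according to the signs of all $z_\alpha$ and all free $a_\alpha$. None of them contains a line. On each, $E$ is a nonnegative convex quadratic, so it attains its minimum there if the polyhedron is nonempty [20].

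Take a polyhedron containing a global minimizer. Its set of minimizers is again a polyhedron without lines, so it has a vertex $a^*$. Consider the affine space defined by the sign constraints that are tight at $a^*$. The point $a^*$ minimizes the quadratic on this space, by local minimality and convexity. It is the only minimizer there, since otherwise a short segment of minimizers centered at $a^*$ would lie in the polyhedron.

Consequently, for a maximal independent set of tight constraints, the Lagrange system is nonsingular and yields $a^*$. This system has size at most $2N$, and its entries have degree at most 2 in the parameters. By Cramer's rule, some global minimizer belongs to a list of at most $16^N$ candidates, each a rational function of degree $O(N)$.

The signs of $2^{O(N)}$ polynomials of degree $O(N)$ determine which candidates are defined, which lie in their polyhedra, how their energies compare, and which have output above $1/2$. For a determined PCG, these signs determine the label of $x$.

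Any $s\ge k$ polynomials of degree at most $D$ in $k$ variables take at most $(8eDs/k)^k$ sign patterns, zeros included [18]. Applying this to all $M$ inputs gives

$$
2^M\le\big(M\,2^{O(N)}\big)^{N^2+N},
$$

and hence $M=O(N^3)$.

For Boolean functions take $M=2^d$. For Lipschitz functions we argue as in [21]. A grid of spacing $4\delta$ has at least $(4\delta)^{-d}$ points. Every assignment of values $\frac12\pm2\delta$ to it extends to a 1-Lipschitz function into $[0,1]$, and an approximation to within $\delta$ recovers all the labels. ∎

### A.6 The exact simulation

*Proof of Theorem 4.* Take $F$, $\ell$ and $u_0$ from Lemma 3, and multiply $u_0$ by 3. By homogeneity, this multiplies all iterates by 3. Use the memory nodes $y_1,y_2,y_3$ with a self-connection. Add nodes $U$ to the first hidden layer with prediction $u_0(x)$, and write $u=u_0(x)-U$. Their errors contribute $\frac12|u|^2$ to $E$.

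Since $\gamma\le1/4$ and $|\nabla\ell|\le1/2$, the form $\frac5{16}|u|^2-\frac12\ell^2-\frac\gamma2|u|^2$ is positive semidefinite. Therefore

$$
\tilde F=\frac1\gamma\Big[F(u)-\tfrac12\ell(u)^2+\tfrac12\big((\ell(u)-y_1)^+\big)^2\Big]-\tfrac12|u|^2
$$

is a hinge energy of size $O(n)$. For each of its forms $\ell_j$, add a node $C_j$ to the second hidden layer with prediction $(C_j+\ell_j)^+$.

At $C_j=0$, this node has error $-\ell_j^+$, and its update is $\gamma\ell_j^+(1-s_j)=0$. So these nodes remain exactly zero, and their errors impose exactly the energy $\tilde F$. Rule (1) becomes

$$
u\leftarrow u-\nabla F(u)+\big(\ell-(\ell-y_1)^+\big)\nabla\ell,
$$

while $y_1$ receives $(\ell-y_1)^+$ in addition to (2).

The last term in the update of $u$ always vanishes. Up to and including the first step with $\ell\ne0$, we have $y_1=0$ and $\ell\ge0$. After that step we have $\ell=0$ and $y_1>0$. Thus $u$ follows the iterates of Lemma 3, and the memory receives at most one deposit, of size $3\rho^{2k}o_k(x)$. Update (2) then preserves the sum of the memory nodes, because a memory node with zero preactivation also has zero error. The output converges to $\rho^{2k}o_k(x)$, or stays zero if there is no deposit. As $u\to0$, all free errors vanish.

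Up to a constant, $E(t)$ is the sum of three terms. The first is the clock energy $(1+\rho)\zeta_0^2\rho^{2t}/(2\gamma)$. The second is $O(\rho^{2t})$, with a constant independent of $\zeta_0$. The third is the memory energy, which rises at most once, by $O(\rho^{2t})$, and otherwise does not increase. For large $\zeta_0$, the decrease of the first term dominates at every step. ∎

*Short weights.* Suppose that the RNN and $\rho$ are rational, and take $\gamma=1/4$ with $\nu$ and $\omega$ rational. Gaussian elimination writes a rational positive semidefinite form as a positive rational combination of squares. Each coefficient $a/c=ac/c^2$ is a sum of $O(\log(2ac))$ rational squares, by the binary expansion of $ac$. Also, $\zeta_0$ need only be polynomial in $J$, $\nu$, $1/\rho$, $1/(1-\rho)$ and the bound on the states. So all weights can be taken rational, with polynomial overhead in size and bit length.

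Now take a language in PSPACE and inputs of length $d$. One step of its machine is a Boolean circuit of polynomial size. Writing the gates as ReLU layers gives a bounded RNN of polynomial size. With a flag recording acceptance, it outputs a single 1 within $T=2^{\operatorname{poly}(d)}$ steps if the machine accepts, and only zeros otherwise. Taking $\rho=1-1/(4T)$ gives $\rho^{2T}\ge1/2$, which proves the claim made after Theorem 4.
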